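# Learning to Communicate with a Fixed Decoder: A Strong Converse and the Csiszár–Narayan Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learned communication systems usually keep a simple decoder, select a finite constellation, and train on a smooth surrogate of the error probability. We ask whether this procedure can match the best codes of any length for the same decoder. For discrete memoryless channels, a positive answer implies the product-space conjecture made by Csiszár and Narayan in 1995. We prove the conjecture for every rational decoding metric, every binary-input channel, every channel with an output reachable from all inputs, and almost every metric on any channel. In these cases the error probability can be made to decay exponentially at every rate below the mismatch capacity. We also prove the strong converse for every discrete memoryless channel and every real metric. Finally, we establish the same capacity formula for time-correlated channels, including nearest-neighbor decoding with a linear kernel under correlated fading and noise, with no assumption on the mixing rate. The main tool is that shortening a code removes the influence of the channel noise at the shortened positions.

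**Index Terms**—Learning to communicate, mismatched decoding, codebook selection, time-correlated channels, strong converse, influence of variables.

## I. Introduction

Training a transceiver on data is now a common alternative to designing it from a channel model [2]. A growing theory supports this practice. For independent samples, generalization bounds are available for learned constellations and decoders [3]–[5]. Wu, Li, Xu, Sun and Liu [1] removed the independence assumption. They learn the linear kernel of a nearest-neighbor decoder through a convex surrogate loss, select a constellation from a finite list, and prove regret bounds for both tasks. Their stated aim is to understand the performance limits of learned systems, and they leave lower bounds to future work.

Such guarantees are relative to a chosen list, loss or random-coding rate. They do not exclude a long, carefully built code that works with the same decoder at a much higher rate. The absolute benchmark is the *mismatch capacity*, the largest rate of reliable communication with a given decoder. This paper asks whether optimizing a finite constellation under a surrogate loss can reach it.

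For memoryless channels this is an old question. Csiszár and Narayan [6] conjectured that random coding over blocks of increasing length attains the mismatch capacity. The difficulty is that a reliable code may win by a tiny margin on most outputs and lose by a large amount on the rest. Its surrogate loss is then large. An outer code need not repair this, because the fixed decoder adds up the metrics of all blocks.

We resolve the difficulty by *shortening*, that is, by keeping only the codewords that agree on a small set of positions. The noise at those positions then has no effect on the decision. If decoding is sensitive to the noise at many positions, shortening improves it quickly. If it is not, isoperimetric inequalities show that little is left to improve. The contributions are as follows.

- We prove the strong converse for the mismatch capacity of every discrete memoryless channel with every real metric (Theorem 1).
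- We prove the Csiszár–Narayan conjecture outside an explicit exceptional class (Theorem 2). That class contains no rational metric, no binary-input channel and no channel with all transition probabilities positive. For each channel, the conjecture also holds for almost every metric (Corollary 1).
- We prove the corresponding formula for time-correlated channels (Theorem 3). As a result, selecting a constellation by its cross-entropy loss on training sequences approaches the mismatch capacity (Corollary 2).

Section II reviews earlier work, and Section III sets up the problem. Sections IV and V treat memoryless and time-correlated channels. Section VI concludes. All proofs are in the Appendix.

## II. Related Works

We first recall the theory of learned transceivers and of mismatched decoding, and then the sources of our tools.

Weinberger [3] and Tsvieli and Weinberger [4] bound the generalization error of learned constellations and nearest-neighbor decoders. Liu, Zhang and Poor [5] learn a decoding metric and a rate that approach the mutual information. The online framework of [1] allows correlated channels. None of these works compares the learned system with the best code for a given decoder.

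Mismatched decoding is surveyed in [7]. The basic achievable rate, called the LM rate, is due to Csiszár and Körner [8] and Hui [9]. See [10] for its dual form, [11] for channels with memory, and [12], [13] for nearest-neighbor decoding. The LM rate is not the capacity in general [6], even for binary inputs [14]. An information-spectrum formula [15] and single-letter upper bounds [17], [18] are known, but they do not decide the conjecture.

The closest earlier work is by Somekh-Baruch [16]. She proved that the product-space rate is the capacity when the correct codeword must win by a margin linear in the blocklength $n$. For rational metrics, she also proved the converse for codes with error probability $o(1/n)$. We remove both restrictions. Csiszár and Narayan proved their formula for erasures-only decoding [6]. Molina and Guillén i Fàbregas [19] proved an analogue for stochastic decoders. For the usual maximum-metric decoder, we know of no earlier proof of the conjecture in the generality given here, or of the strong converse.

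Our tools are the influence theorem of [20], [21], the Efron–Stein inequality and the Margulis–Russo differentiation formula [22]. Passing to a subcode by fixing a few letters resembles the wringing method [23]. Isoperimetry was applied to decoding thresholds in [24]. Our Gaussian argument uses an integration by parts that is standard for disordered systems [25].

## III. Problem Formulation

### A. Notation Conventions

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $h$ is the binary entropy function. For a word $x$ and $T\subseteq[n]$, $x_T$ is the restriction of $x$ to $T$. The *composition* of a word is the vector of its letter counts. We write $\|\cdot\|$ for Euclidean and spectral norms. For a finite input alphabet $\mathcal X$ we assume $|\mathcal X|\ge2$ and put $L=\log|\mathcal X|$.

### B. Channel Models

The channel is driven by a stationary state process $(S_t)$ that is independent of the input. We assume that, for every $k$, its consecutive disjoint $k$-blocks form an ergodic process. Every mixing process qualifies, however slowly it mixes. Given the inputs and states, the outputs are independent, and the law of the $t$-th output depends only on $(X_t,S_t)$. The decoder is specified by a real-valued *metric* $q(a,y)$ of an input letter and an output.

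*Model 1 (discrete memoryless channels).* The alphabets $\mathcal X,\mathcal Y$ are finite, there is no state, and the transition matrix $W(y|a)$ and the metric are arbitrary. Let $w_0$ be the smallest positive entry of $W$.

*Model 2 (time-correlated discrete channels).* The alphabets are finite, the metric is arbitrary, and $W(y|a,s)\ge w_0>0$ for all $y,a,s$. The Gilbert–Elliott channel with crossover probabilities in $(0,1)$ is an example.

*Model 3 (time-correlated fading and additive noise).* The input alphabet is a subset of $\{a\in\mathbb R^d:\|a\|\le\gamma\}$, the state is $S_t=(\mathbf H_t,Z_t,\mathbf G_t)$, and
$$Y_t=\mathbf H_tX_t+Z_t+N_t.$$
Here the $N_t$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma>0$, independent of the states and inputs. The receiver sees $(Y_t,\mathbf G_t)$ and uses the metric $-\|a-\mathbf G_tY_t\|^2$, as in [1]. We assume that $\mathbb E\|\mathbf H_t\|^2$ and $\mathbb E\|Z_t\|$ are finite, that $\|\mathbf G_t\|\le\Gamma$, and that $\mathbf G_t\in\mathbb R^{d\times d}$ is almost surely invertible. We suppress $\mathbf G_t$ when writing the output.

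### C. Capacity and Surrogate Loss

Put $u(a,b,y)=q(b,y)-q(a,y)$. In Models 1 and 2, let $K\ge1$ bound $|u|$. The *advantage* of a word $x'$ over the transmitted word $x$ at the output $y$ is
$$A(x';x,y)=\sum_{t}u(x_t,x'_t,y_t).$$
A code $\mathcal C$ of length $n$ has rate $R(\mathcal C)=\frac1n\log|\mathcal C|$. Decoding fails if the codeword of any other message has advantage at least zero.

Let $C_q(\varepsilon)$ be the supremum of the rates attainable for all large $n$ with average error probability at most $\varepsilon$. The mismatch capacity $C_q$ is defined in the same way, with error probability tending to zero.

For a finite constellation $\mathcal C\subseteq\mathcal X^k$ and $\beta>0$, the *cross-entropy loss* is
$$\ell_\beta(\mathcal C;x,y)=\log\sum_{x'\in\mathcal C}e^{\beta A(x';x,y)}.$$
It is nonnegative, and it is at least $\log 2$ whenever decoding fails. In Model 3 it is convex in the kernel. With $X$ uniform on $\mathcal C$, define
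$$J(\mathcal C,\beta)=\frac1k\Big(\log|\mathcal C|-\mathbb E\,\ell_\beta(\mathcal C;X,Y)\Big),\qquad J^*=\sup_{k,\mathcal C,\beta}J(\mathcal C,\beta).$$
This is a generalized mutual information, and the following fact is standard [7], [11].

**Proposition 1.** *In all three models, every rate below $J(\mathcal C,\beta)$ is achieved by a random code whose blocks are drawn from $\mathcal C$. In Model 1 its error probability decays exponentially. In particular, $J^*\le C_q$.*

In Model 1, extend $q$ additively to blocks. The LM rate of the $k$-fold product channel, per channel use, is
$$C_q^{(k)}=\frac1k\sup_{P,\,\beta\ge0,\,g}\mathbb E\log\frac{e^{\beta q(X,Y)+g(X)}}{\sum_{x'}P(x')e^{\beta q(x',Y)+g(x')}},$$
where $X\sim P$ on $\mathcal X^k$ and $g:\mathcal X^k\to\mathbb R$. These rates are achievable and converge to their supremum $C_q^{(\infty)}$ [6], [7]. Taking $P$ uniform on $\mathcal C$ and $g=0$ gives
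$$J^*\le C_q^{(\infty)}\le C_q. \tag{1}$$
The Csiszár–Narayan conjecture states that $C_q^{(\infty)}=C_q$.

## IV. Converse Theorems for Memoryless Channels via Shortening

### A. Preliminaries

For $x\in\mathcal C$ and $T\subseteq[n]$, the shortened code containing $x$ is
$$\mathcal C_T(x)=\{x'\in\mathcal C:x'_T=x_T\}.$$
Everything in this section rests on one observation:
$$\text{for }x'\in\mathcal C_T(x),\quad A(x';x,y)\text{ does not depend on }y_T. \tag{2}$$

For letters $a,b$, define the largest possible one-letter advantage
$$\Delta(a,b)=\max_{y:\,W(y|a)>0}u(a,b,y).$$
A *cycle* is a sequence $a_1,\dots,a_r$ of $r\ge2$ distinct input letters. Its *weight* is $\sum_{j=1}^r\Delta(a_j,a_{j+1})$, where $a_{r+1}=a_1$.

**Definition 1.** The pair $(W,q)$ is *exceptional* if one cycle has positive weight, another has negative weight, and the ratio of the two weights is irrational.

### B. The Strong Converse

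**Theorem 1.** *In Model 1, fix any metric and any $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $n$, every code $\mathcal C$ of length $n$ with average error probability at most $\varepsilon$ has a subcode with rate at least*
$$R(\mathcal C)-\mathcal O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)$$
*and maximal error probability at most $e^{-c\sqrt{\log n}}$. Consequently,*
$$C_q(\varepsilon)=C_q\qquad\text{for every }\varepsilon\in(0,1).$$

**Remark 1.** No training method can gain rate by tolerating a fixed error probability below one. The theorem includes exceptional pairs. It also includes the erasures-only capacity, which corresponds to $q(a,y)=-\mathbb 1\{W(y|a)=0\}$.

### C. The Csiszár–Narayan Formula

**Theorem 2.** *In Model 1, suppose that $(W,q)$ is not exceptional. There is $\kappa=\kappa(W,q)$ such that every constant-composition code of length $n$ with maximal error probability at most $\varepsilon\in(0,1/4]$ satisfies*
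$$R(\mathcal C)\le J^*+\kappa\sqrt\varepsilon+\frac{\log2}{n}. \tag{3}$$
*Consequently,*
$$C_q=C_q^{(\infty)}=J^*.$$
*At any rate below this value the error probability can be made exponentially small. At any rate above it the error probability of every sequence of codes tends to one.*

**Corollary 1.** *The identity $C_q=C_q^{(\infty)}=J^*$ holds, with a positive error exponent at every smaller rate, in each of the following cases:*

1. *$W$ is arbitrary and $q$ takes rational values;*
2. *$|\mathcal X|=2$ and $q$ is arbitrary;*
3. *some output has positive probability under every input, and $q$ is arbitrary;*
4. *$W$ is arbitrary and $q$ lies outside a Lebesgue-null set depending on $W$.*

**Remark 2.** Case 1 covers every metric table stored with finite precision. The formula also gives robustness. Each $J(\mathcal C,\beta)$ is continuous in $(W,q)$. Hence, in these cases, any rate below $C_q$ stays achievable when the channel and metric are perturbed slightly, as they are by estimation error.

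## V. Learning Codebooks for Time-Correlated Channels via Cross-Entropy

### A. The Capacity Formula

With slowly mixing states, a rare state sequence can give a competitor an advantage of order $n$. The proof of Theorem 2 cannot tolerate this. In Models 2 and 3, however, every channel use contains fresh noise, and this lets us work with a $\beta$ that does not grow with $n$.

**Theorem 3.** *In Models 2 and 3, $C_q=J^*$.*

### B. Selection from a Finite List

Fix a countable dense subset of $\mathcal X$. Let $(\mathcal C_i,\beta_i)_{i\ge1}$ enumerate all pairs consisting of a constellation over this subset, of any length $k_i$, and a positive rational number. The enumeration does not depend on the channel.

**Algorithm 1** (parameters $N$, $m$, $\delta$).

1. For each $i\le N$, send $m$ consecutive training words, drawn independently and uniformly from $\mathcal C_i$ and known to the receiver.
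2. Let $\bar\ell_i$ be their average loss at $\beta_i$, and set $\hat J_i=(\log|\mathcal C_i|-\bar\ell_i)/k_i$.
3. Feed back an index $\hat\imath$ that maximizes $\hat J_i$, together with the rate $\hat R=\hat J_{\hat\imath}-\delta$.

**Corollary 2.** *Assume the setting of Theorem 2, Corollary 1 or Theorem 3. For every $\delta>0$ and every sufficiently large fixed $N$, with probability tending to one as $m\to\infty$,*
$$C_q-3\delta\le\hat R<J(\mathcal C_{\hat\imath},\beta_{\hat\imath}).$$

**Remark 3.** By Proposition 1, the selected constellation with a random outer code supports the rate $\hat R$. The comparison is with all codes for the given decoder, under the true error probability. The required $N$ depends on the channel, and we do not bound it.

### C. Case Study: First-Order Markov Channels

Consider the fading model $\mathbf H_{t+1}=\sqrt{1-\mu}\,\mathbf H_t+\sqrt\mu\,\boldsymbol{\mathcal E}_t$ of [1], with constant $\mu\in(0,1]$ and i.i.d. square-integrable innovations. Its stationary solution is mixing. Let $\mathbf G_t$ be a bounded, invertible kernel computed by a time-invariant rule from past training observations, whose i.i.d. noise is separate from the data noise. The joint process is then mixing, so Theorem 3 applies. A fixed invertible kernel is a special case.

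Next consider the same recursion for additive noise, with $\mathbf H_t=\mathbf G_t=\mathbf I$. Theorem 3 applies if there is any independent white Gaussian component. For the unit-variance Gaussian mixtures used in [1], one is already present. The noise contains an independent Gaussian autoregression with spectral density at least $\mu/4$, and white noise of variance $\mu/8$ can be split off from it.

## VI. Conclusion

For the channels covered here, finite constellations selected by cross-entropy attain the mismatch capacity. For discrete memoryless channels, that capacity always obeys the strong converse.

The Csiszár–Narayan conjecture is not settled here for every real metric. Any counterexample must have at least three inputs, a zero transition probability for every output, and two cycle weights of opposite signs with irrational ratio. Its metric must also lie in a null set. We do not treat metrics that take the value $-\infty$, or the strong converse for channels with memory. We also give no rate of convergence in the constellation length, so the formula approximates $C_q$ only from below.

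## Appendix

Deleting codewords never increases the error probability of a remaining codeword. Hence, if $R<C_q$, expurgation gives codes of rate at least $R$ with distinct codewords and maximal error probability at most $\varepsilon_n\to0$. For finite $\mathcal X$ there are only polynomially many compositions, so these codes may be taken to have constant composition. We call such a sequence *good*.

### A. Proof of Proposition 1

Let $R+\delta<J(\mathcal C,\beta)$ with $\delta>0$. Draw $\lceil e^{nR}\rceil$ independent codewords. Each consists of $\lfloor n/k\rfloor$ independent uniform words of $\mathcal C$, followed by a fixed padding.

Let $\ell_j$ be the loss in the $j$-th transmitted block, and put $\Lambda=\sum_j(\log|\mathcal C|-\ell_j)$. Given the transmitted codeword and the output, any other codeword $\bar X$ satisfies
$$\Pr\{A(\bar X;X,Y)\ge0\mid X,Y\}\le\mathbb E\big[e^{\beta A(\bar X;X,Y)}\mid X,Y\big]=e^{-\Lambda}.$$
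The error probability is therefore at most $\Pr\{\Lambda\le n(R+\delta)\}+e^{-n\delta}$.

The $\ell_j$ are stationary, ergodic and integrable; for integrability in Model 3, see (13). So $\Lambda/n\to J(\mathcal C,\beta)$, and the first term vanishes. In Model 1 the $\ell_j$ are i.i.d. and bounded, so it vanishes exponentially by Hoeffding's inequality. ∎

### B. Proof of Theorem 1

In a product space, a *$t$-fiber* is a set obtained by fixing all coordinates except the $t$-th. The *influence* $I_t(B)$ is the probability that the $t$-fiber through a random point meets both $B$ and its complement.

**Lemma 1** ([21], extending [20]). *There is an absolute constant $c_*>0$ such that every event $B$ of probability $\nu$ in a product of $n$ finite probability spaces satisfies*
$$\max_t I_t(B)\ge c_*\,\nu(1-\nu)\frac{\log n}{n}.$$

The result is stated in [21] for $[0,1]^n$. Finite factors are obtained by partitioning each copy of $[0,1]$ into intervals.

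Put $p=(1-\varepsilon)/2$. The average success probability is at least $2p$, so at least a fraction $p$ of the codewords have success probability at least $p$. Fix such a codeword $x$. The output law is a product measure on
$$\Omega_x=\prod_{t\in[n]}\{y:W(y|x_t)>0\}.$$
Let $B\subseteq\Omega_x$ be the set on which $x$ is decoded correctly, and put
$$B^T=\{y\in\Omega_x:\text{ some }y'\in B\text{ agrees with }y\text{ outside }T\}.$$
By (2), the code $\mathcal C_T(x)$ decodes $x$ correctly on all of $B^T$.

We build $T$ greedily, as in the coalition argument of [20]. Let $\nu\ge p$ be the probability of $B^T$. Adding a coordinate $t$ to $T$ fills every $t$-fiber that meets $B^T$. This increases $\nu$ by at least $w_0I_t(B^T)$. By Lemma 1, some choice of $t$ multiplies $1-\nu$ by at most $1-c_*w_0p\,(\log n)/n$.

After $m=\lceil n/\sqrt{\log n}\rceil$ steps we obtain a set $T(x)$ of size at most $m$ with
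$$1-\Pr\big(B^{T(x)}\big)\le e^{-c_*w_0p\sqrt{\log n}}.$$

Label $x$ by the pair $(T(x),x_{T(x)})$. There are at most $(en|\mathcal X|/m)^m$ labels. Keep the codewords that carry the most common one. The total loss of rate is at most
$$\frac mn\log\frac{en|\mathcal X|}{m}+\frac1n\log\frac1p=\mathcal O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big).$$
For each retained $x$, the resulting subcode is contained in $\mathcal C_{T(x)}(x)$. Its maximal error probability therefore obeys the stated bound. ∎

### C. Proof of Theorem 2

For a real function $f$ on a finite product set, let $\nabla_tf(y)$ be $f(y)$ minus the minimum of $f$ on the $t$-fiber through $y$.

**Lemma 2** (Efron–Stein; see [22, Thm. 3.1]). *If $Y$ has independent coordinates, then $\operatorname{Var}f(Y)\le\sum_t\mathbb E\big[(\nabla_tf(Y))^2\big]$.*

Let $T_\eta$ be a random subset of $[n]$ that contains each coordinate independently with probability $\eta$, independently of everything else.

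**Lemma 3.** *Let $Y$ have any law on a finite product set. Let $(f_T)_{T\subseteq[n]}$ be functions on this set such that $f_T$ does not depend on $y_T$, and $f_{T'}\le f_T$ whenever $T\subseteq T'$. Then*
$$-\frac{d}{d\eta}\,\mathbb Ef_{T_\eta}(Y)\ge\sum_{t\in[n]}\mathbb E\,\nabla_tf_{T_\eta}(Y).$$

*Proof.* Write $T=T_\eta$. Differentiating the product law of $T$ gives
$$-\frac{d}{d\eta}\mathbb Ef_T=\sum_t\mathbb E\big[f_{T\setminus\{t\}}-f_{T\cup\{t\}}\big]\ge\sum_t\mathbb E\big[f_T-f_{T\cup\{t\}}\big].$$
The function $f_{T\cup\{t\}}$ is constant on each $t$-fiber and lies below $f_T$. It therefore lies below the minimum of $f_T$ on that fiber. Thus $f_T-f_{T\cup\{t\}}\ge\nabla_tf_T$. ∎

**Lemma 4.** *In Models 1 and 2, let $X$ be uniform on $\mathcal C\subseteq\mathcal X^n$ and let $T=T_\eta$. Then*
$$J^*\ge R(\mathcal C)-\eta L-\frac1n\,\mathbb E\,\ell_\beta\big(\mathcal C_T(X);X,Y\big).$$

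*Proof.* Given $(T,X_T)$, the word $X$ is uniform on $\mathcal C_T(X)$. Hence
$$\mathbb E\log|\mathcal C_T(X)|=H(X\mid T,X_T)\ge\log|\mathcal C|-\eta nL.$$
Now average the inequality $J^*\ge J(\mathcal C_T(X),\beta)$. ∎

Let $\mathcal C$ be a code as in Theorem 2, and let $X$ be uniform on it. For each codeword $x$, fibers are taken in $\Omega_x$. We apply Lemma 3 for each $x$ and then average over $x$.

*Step 1: shortening makes the expected deficit small.* Define the deficit
$$D_T(x,y)=\max_{x'\in\mathcal C_T(x)}A(x';x,y)\ge0,\qquad \varphi(\eta)=\mathbb ED_{T_\eta}(X,Y).$$
By (2), the functions $D_T$ satisfy the hypotheses of Lemma 3.

Fix $x$ and $T$. The deficit is positive only when decoding fails, which has probability at most $\varepsilon$. By Cauchy–Schwarz, $(\mathbb ED_T)^2\le\varepsilon\,\mathbb ED_T^2$, so
$$\operatorname{Var}D_T\ge\Big(\frac1\varepsilon-1\Big)(\mathbb ED_T)^2\ge\frac{(\mathbb ED_T)^2}{2\varepsilon}.$$
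Changing one output changes each advantage by at most $2K$. Hence $0\le\nabla_tD_T\le2K$, and Lemma 2 gives
$$\operatorname{Var}D_T\le2K\sum_t\mathbb E\nabla_tD_T.$$
Combine these two bounds and average over $x$ and $T$. Jensen's inequality and Lemma 3 give
$$-\varphi'(\eta)\ge\frac{\varphi(\eta)^2}{4K\varepsilon}.$$
The function $\varphi$ is nonincreasing. If $\varphi(\eta)>0$, then $(1/\varphi)'\ge1/(4K\varepsilon)$ on $[0,\eta]$. In all cases,
$$\varphi(\eta)\le\frac{4K\varepsilon}{\eta}. \tag{4}$$
This bound does not depend on $n$.

*Step 2: shortening makes correct decoding stable.* Let $e_T(x,y)$ be the indicator that $\mathcal C_T(x)$ fails to decode $x$. These functions also satisfy the hypotheses of Lemma 3, and $0\le\mathbb Ee_{T_\eta}\le\varepsilon$. By the mean value theorem and Lemma 3, there is $\eta\in[\sqrt\varepsilon,2\sqrt\varepsilon]$ with
$$\sum_t\mathbb E\nabla_te_{T_\eta}\le\sqrt\varepsilon.$$
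Fix this $\eta$ and put $T=T_\eta$.

Call $(x,T,y)$ *stable* if $\mathcal C_T(x)$ decodes $x$ correctly at $y$ and at every point of $\Omega_x$ that differs from $y$ in one coordinate. On a $t$-fiber where $e_T$ is not constant, the conditional mean of $\nabla_te_T$ is at least $w_0$. A union bound over $t$ gives
$$\Pr\{(X,T,Y)\text{ is not stable}\}\le\varepsilon+\frac{\sqrt\varepsilon}{w_0}. \tag{5}$$

*Step 3: stability gives a constant margin.* We claim that there is $c_0=c_0(W,q)>0$ such that, whenever $(x,T,y)$ is stable,
$$A(x';x,y)\le-c_0\qquad\text{for all }x'\in\mathcal C_T(x)\setminus\{x\}. \tag{6}$$
Let $c_1>0$ be a lower bound on the finitely many positive numbers of the form $\Delta(a,b)-u(a,b,y)$.

Suppose first that $u(x_t,x'_t,y_t)<\Delta(x_t,x'_t)$ for some $t$. Changing $y_t$ to a maximizer raises the advantage by at least $c_1$. By stability the result is still negative. Hence $A(x';x,y)<-c_1$.

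Otherwise $A(x';x,y)=\sum_t\Delta(x_t,x'_t)$. Form the directed multigraph on $\mathcal X$ with an edge $x_t\to x'_t$ for each $t$ with $x_t\ne x'_t$. The two words have the same composition, so every vertex has equal in-degree and out-degree. The edges therefore split into cycles. Thus the advantage is a nonnegative integer combination of cycle weights, and it is negative. In particular, some cycle has negative weight. There are two cases.

- If no cycle has positive weight, the advantage is at most the negative cycle weight closest to zero.
- If some cycle has positive weight, then any two weights of opposite signs have a rational ratio, because $(W,q)$ is not exceptional. All weights are then integer multiples of one positive number, and the advantage is at most minus that number.

This proves (6).

*Step 4: the surrogate loss is small.* Take $\beta=nL/c_0$. On the stable event, (6) gives
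$$\ell_\beta(\mathcal C_T(X);X,Y)\le\log\big(1+e^{nL-\beta c_0}\big)=\log2.$$
On every event, the loss is at most $nL+\beta D_T$. By (4) and (5),
$$\mathbb E\,\ell_\beta(\mathcal C_T(X);X,Y)\le\log2+nL\Big(\varepsilon+\frac{\sqrt\varepsilon}{w_0}+\frac{4K\sqrt\varepsilon}{c_0}\Big).$$
Lemma 4 now gives (3) with $\kappa=L(3+1/w_0+4K/c_0)$.

Applying (3) to good sequences gives $C_q\le J^*$, and (1) gives the identity. Proposition 1 gives exponential decay below $J^*$.

Finally, suppose that codes of rate at least $R$ have error probability bounded away from one along a subsequence. By Theorem 1 they have constant-composition subcodes of rate $R-o(1)$ with vanishing maximal error probability. Then (3) forces $R\le J^*$. ∎

### D. Proof of Corollary 1

In case 1 all cycle weights are rational. In case 2 there is only one cycle weight. In case 3, let $y_0$ be reachable from every input. Then $\Delta(a,b)\ge q(b,y_0)-q(a,y_0)$, so every cycle has nonnegative weight. Theorem 2 covers these three cases.

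For case 4 we may assume $|\mathcal Y|\ge2$. Write $J^*(q)$ to show the dependence on the metric. For $\delta\in(0,1)$, define the nonzero metric
$$v_\delta(a,y)=\log\Big(W(y|a)+\frac{\delta}{|\mathcal Y|}\Big),$$
extended additively to blocks. We claim that
$$J^*(q')\ge C_q-3\delta\quad\text{whenever }\|q'-q-\tau v_\delta\|_\infty<\tau\delta\text{ for some }\tau>0. \tag{7}$$

Take a good sequence for $q$ at a rate $R<C_q$. Its deficit satisfies $\mathbb ED_\emptyset\le Kn\varepsilon_n$. Put
$$U(y)=\sum_{x'\in\mathcal C}e^{v_\delta(x',y)},\qquad V(y)=\sum_{x'\in\mathcal C}W^n(y|x').$$
Since $e^{v_\delta(X,Y)}\ge W^n(Y|X)$, the loss for the metric $q'$ at $\beta=1/\tau$ is at most
$$\frac{D_\emptyset}{\tau}+2\delta n+\log\frac{U(Y)}{V(Y)}+\log\frac{V(Y)}{W^n(Y|X)}.$$
The output law is $V/|\mathcal C|$. By Jensen's inequality, the third term has mean at most $n\log(1+\delta)\le n\delta$. The fourth has mean $H(X|Y)$, which is $o(n)$ by Fano's inequality. This proves (7).

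For rational $r$ and $\delta$, let
$$E_{r,\delta}=\{q:J^*(q)<r<C_q-3\delta\}.$$
These countably many sets cover all metrics with $J^*(q)<C_q$. No two members of $E_{r,\delta}$ satisfy the condition in (7). That condition is open, so no two points of the closure of $E_{r,\delta}$ differ by $\tau v_\delta$ with $\tau>0$. The closure therefore meets each line parallel to $v_\delta$ at most once, and it is null by Fubini's theorem. Outside these sets, (1) and Proposition 1 finish the proof. ∎

### E. Proof of Theorem 3

By Proposition 1 it suffices to show that $J^*\ge R$ for every $R<C_q$. Take a good sequence of rate at least $R$, and let $X$ be uniform on its $n$-th code $\mathcal C$.

For a subcode $\mathcal C'$ containing $x$, let $\pi$ be the distribution on $\mathcal C'$ with weights proportional to $e^{\beta A(x';x,y)}$, and let $X'\sim\pi$. Then
$$\ell_\beta(\mathcal C';x,y)=H(\pi)+\beta\,\mathbb E_\pi A(X';x,y)\le H(\pi)+\beta D_\emptyset(x,y). \tag{8}$$
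In both models we show that $\mathbb ED_\emptyset=o(n)$ and that $\mathbb EH(\pi)/n$ is small for large fixed $\beta$.

*Model 2.* Here fibers are taken in $\mathcal Y^n$, and $\Delta(a,b)=\max_{y\in\mathcal Y}u(a,b,y)$. We have $\mathbb ED_\emptyset\le Kn\varepsilon_n$. Fix $\eta_0\in(0,1)$ and $\beta>0$, and take $n$ so large that $\beta K\varepsilon_n\le1$.

Put $F_T=\ell_\beta(\mathcal C_T(x);x,y)\ge0$. These functions satisfy the hypotheses of Lemma 3, and $\mathbb EF_\emptyset\le n(L+1)$. So there is $\eta\le\eta_0$ such that $T=T_\eta$ satisfies
$$\sum_t\mathbb E\nabla_tF_T\le \frac{n(L+1)}{\eta_0}.$$
Let $O_t$ be the maximum minus the minimum of $F_T$ on the $t$-fiber through $Y$. Given $X$, $T$, the states and the other outputs, each value of $Y_t$ has probability at least $w_0$. Thus $\mathbb E\nabla_tF_T\ge w_0\,\mathbb EO_t$, and
$$\sum_t\mathbb EO_t\le\frac{n(L+1)}{w_0\eta_0}. \tag{9}$$

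Take $\mathcal C'=\mathcal C_T(X)$, and let $\pi_t$ be the law of $X'_t$ under $\pi$. For a letter $b$, replace $Y_t$ by an output that maximizes $u(X_t,b,\cdot)$. In the sum defining $F_T$, keep only the words with $x'_t=b$. This gives
$$O_t\ge\log\pi_t(b)+\beta\big[\Delta(X_t,b)-u(X_t,b,Y_t)\big].$$
Average over $b\sim\pi_t$, sum over $t$, and use (9) together with $\beta\,\mathbb EA(X';X,Y)\le n$. We obtain
$$\mathbb E\sum_t\Delta(X_t,X'_t)\le\frac{n(L+1)}{\beta}\Big(1+\frac1{w_0\eta_0}\Big). \tag{10}$$

Call two letters *equivalent* if their rows of $q$ differ by a constant. For each fixed $y$, the values $u(a_j,a_{j+1},y)$ sum to zero around a cycle. So every cycle has nonnegative weight, and the weight is zero only if all its letters are equivalent. By the cycle decomposition used in Step 3 above, there is $c_2=c_2(q)>0$ such that
$$\sum_t\Delta(X_t,X'_t)\ge c_2\,\big|\{t:X_t\text{ and }X'_t\text{ are inequivalent}\}\big|. \tag{11}$$
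By (10) and (11), the expected fraction of inequivalent positions is at most
$$\theta=\frac{L+1}{c_2\beta}\Big(1+\frac1{w_0\eta_0}\Big).$$

Two distinct words of the same composition that are equivalent at every position tie at every output. They cannot both belong to $\mathcal C$. So a codeword is determined by the equivalence classes of its letters. For $\theta\le1/2$, Fano's inequality at each position and concavity give
$$\mathbb EH(\pi)\le H(X'|X)\le n\big(h(\theta)+\theta L\big). \tag{12}$$
Combine (8), (12) and Lemma 4, and let $n\to\infty$:
$$J^*\ge R-\eta_0L-h(\theta)-\theta L.$$
Letting $\beta\to\infty$ and then $\eta_0\to0$ gives $J^*\ge R$.

*Model 3.* Take $\mathcal C'=\mathcal C$. The $t$-th term of the advantage is $\|X_t\|^2-\|x'_t\|^2+2\langle x'_t-X_t,\mathbf G_tY_t\rangle$. Hence
$$|A(x';X,Y)|\le\sum_tV_t,\qquad V_t=\gamma^2+4\gamma\Gamma\big(\gamma\|\mathbf H_t\|+\|Z_t\|+\|N_t\|\big). \tag{13}$$
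The $V_t$ are identically distributed and integrable, and the deficit vanishes unless decoding fails. For every $z>0$,
$$\frac1n\mathbb ED_\emptyset\le z\varepsilon_n+\mathbb E\big[V_1\mathbb 1\{V_1>z\}\big].$$
Thus $\mathbb ED_\emptyset=o(n)$.

Let $m_t=\mathbb E_\pi X'_t$. As a function of $N_t$, the weight of $x'$ is proportional to $\exp(2\beta\langle\mathbf G_t^{\mathsf T}x'_t,N_t\rangle)$. The Jacobian of $\mathbf G_t^{\mathsf T}m_t$ with respect to $N_t$ is therefore $2\beta\operatorname{Cov}_\pi(\mathbf G_t^{\mathsf T}X'_t)$. Gaussian integration by parts gives
$$2\beta\sigma^2\,\mathbb E\big\|\mathbf G_t^{\mathsf T}(X'_t-m_t)\big\|^2=\mathbb E\langle N_t,\mathbf G_t^{\mathsf T}m_t\rangle\le\gamma\Gamma\sigma\sqrt d.$$
Splitting according to whether $\|\mathbf G_t^{-1}\|\le\beta^{1/4}$, we get
$$\mathbb E\|X'_t-m_t\|^2\le\rho^2:=\frac{\gamma\Gamma\sqrt d}{2\sigma\sqrt\beta}+\gamma^2\Pr\big\{\|\mathbf G_1^{-1}\|>\beta^{1/4}\big\}.$$
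The number $\rho$ does not depend on the code and tends to zero as $\beta\to\infty$. By Markov's inequality, $X'$ lies outside the ball of squared radius $n\rho$ around $(m_t)_{t\le n}$ with probability at most $\rho$.

Any ball of this radius contains few codewords. Suppose that one with center $(c_t)$ contains $M$ of them. For large $n$ they form a code with error probability at most $1/2$. Let $\tilde X$ be uniform on them, with output $\tilde Y$, and put $\lambda=\mathbb E\|\mathbf H_1\|^2/\sigma^2$. Fano's inequality and comparison with the output law of the center give
$$\tfrac12\log M-\log2\le I(\tilde X;\tilde Y\mid S_1,\dots,S_n)\le\frac1{2\sigma^2}\sum_t\mathbb E\|\mathbf H_t(\tilde X_t-c_t)\|^2\le\frac{n\rho\lambda}{2}.$$
So $\log M\le n\rho\lambda+2\log2$.

Conditioning on whether $X'$ lies in the ball around $(m_t)$ now yields
$$\mathbb EH(\pi)\le3\log2+n\rho\lambda+\rho\log|\mathcal C|.$$
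Take $\beta$ so large that $\rho<1$. Using (8) and letting $n\to\infty$, we obtain $J^*\ge(1-\rho)R-\rho\lambda$. Letting $\beta\to\infty$ completes the proof. ∎

### F. Proof of Corollary 2

The capacity is finite. In Model 3 this follows from the Fano bound just used, applied to the ball that contains all input words.

By dominated convergence, using (13) in Model 3, $J$ is continuous in $\beta$ and in the constellation points. Hence $\sup_iJ(\mathcal C_i,\beta_i)=J^*=C_q$. For large $N$, some $i\le N$ has $J(\mathcal C_i,\beta_i)\ge C_q-\delta$.

By stationarity and the ergodic theorem, with probability tending to one as $m\to\infty$, we have $|\hat J_i-J(\mathcal C_i,\beta_i)|<\delta$ for all $i\le N$. On this event $\hat J_{\hat\imath}\ge C_q-2\delta$ and $\hat J_{\hat\imath}-\delta<J(\mathcal C_{\hat\imath},\beta_{\hat\imath})$. ∎
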